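# The Complexity of XrML Before and After Its Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Weissman corrected the authorization algorithm of the license language XrML. They showed that the answer of the corrected algorithm is computable in polynomial time on a fragment with two fixed parameters, the number $n$ of local variables in a grant and the height $h$ of the call trees. We prove two limits on improving this theorem. First, unless P = NP, it does not extend to the uncorrected algorithm as they describe it. Computing that algorithm's answer is NP-hard already for $n=0$ and $h=1$, on queries where it terminates. We also show, unconditionally, that some of its policies of length $N$ need length $2^{N^{1/2-o(1)}}$ when rewritten for the corrected algorithm within the fragment. Second, for $h\ge1$ and with the principals part of the input, we lower the degree of the polynomial from $h+3+n(h+1)$ to $\max\{h+2,\ h+n(h-1)\}$. This degree is optimal for monotone circuits whenever $n(h-1)\ge2$.

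## 1 Introduction

XrML is a language for writing licenses, and it is the basis of the MPEG-21 rights standard. Its specification gives the meaning of a set of licenses by an algorithm, and asks implementors to find efficient procedures with the same answers. Halpern and Weissman [2008] extracted this algorithm for a core of the language and called it **Query**. Finding some of its behavior unreasonable, they replaced it by a corrected algorithm, **Query2**, for which they gave a logical semantics.

Their main positive complexity result, Theorem 5.3, says that the answer of **Query2** is computable in polynomial time on a fragment with two fixed parameters, $n$ and $h$. The theorem leaves two questions open.

The first is whether it holds for the algorithm that implementors were asked to reproduce. We might expect so. Apart from termination, the two algorithms differ on the fragment in only one detail: while checking that the issuer of a license had the authority to issue it, **Query** sets that license aside.

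We show that this detail makes the problem NP-hard, even for $n=0$ and $h=1$. It also changes what can be expressed. View a policy as a function that maps the credentials presented to a decision, and impose the height bound in a form that makes both algorithms terminate. Then, for fixed $n$ and $h\ge1$, policies of polynomial length express exactly the monotone functions in NP/poly under **Query**. Under **Query2**, they express exactly the functions given by reachability in monotone networks of polynomial size. It follows, with no complexity assumption, that moving from the old algorithm to the new one within the fragment can increase the length of a policy from $N$ to $2^{N^{1/2-o(1)}}$.

The second question is the degree of the polynomial. Halpern and Weissman regard their bound as conservative, and expect efficient answers for $n$ and $h$ as large as 10. If the principals are part of the input, their proof gives degree $h+3+n(h+1)$. For $h\ge1$ we obtain degree $\max\{h+2,\ h+n(h-1)\}$, by an algorithm that also yields monotone circuits. We prove that no smaller degree is possible for monotone circuits if $n(h-1)\ge2$. For $n=h=10$, the degree falls from 123 to 100, and monotone circuits can do no better in the worst case.

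Section 2 reviews the language and the two algorithms. We analyze **Query** in Section 3 and **Query2** in Section 4. Section 5 discusses related work and open problems. Proofs are deferred to the appendix.

## 2 Syntax and Algorithms

### 2.1 Syntax

We need only the union-free part of the language of Halpern and Weissman. A *license* is a pair $(p,g)$, which says that the primitive principal $p$ issues the closed grant $g$. Grants are given by the grammar

$$
\begin{array}{lll}
\mathit{grant}&::=&\forall x_1\ldots\forall x_j(\mathit{cond}\to\mathit{conc})\\
\mathit{cond}&::=&\mathbf{true}\mid\mathbf{Said}(\mathit{prin},\mathit{conc})\mid\mathit{cond}\land\mathit{cond}\\
\mathit{conc}&::=&\mathbf{Pr}(\mathit{prin})\mid\mathbf{Perm}(\mathit{prin},\mathtt{issue},\mathit{rsrc}).
\end{array}
$$

Here $\mathbf{Pr}$ is a property, *prin* is a primitive principal or a principal variable, and *rsrc* is a grant or a resource variable. As in their grammar and complexity analysis, principal variables range over primitive principals. Resource variables range over closed grants. We write the *unconditional* grant $\mathbf{true}\to e$ as $e$. Expressions are compared as syntax trees, and length is counted in symbols.

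Let $g=\forall\bar x(d_g\to e_g)$. A variable of $\bar x$ is *local* if it occurs in the antecedent $d_g$ but not in the conclusion $e_g$. We call $d$ a *condition of $g$ for $e$* if $d=d_g\sigma$ and $e=e_g\sigma$ for some closed substitution $\sigma$.

### 2.2 A Description of Query and Query2

Both algorithms take a closed conclusion $e$, a set $L$ of licenses, and a set $R$ of trusted grants. On union-free inputs, the uncorrected algorithm [Halpern and Weissman 2008, Figures 1–3] works as follows.

- $\mathbf{Holds}(d,L)$ accepts $\mathbf{true}$. It accepts a conjunction if it accepts every conjunct, nested conjunctions being flattened. It accepts $\mathbf{Said}(p,e)$ if it accepts a condition of $g$ for $e$, for some $(p,g)\in L$.
- $\mathbf{Auth}(e,L,R)$ returns the conditions for $e$ of the grants in a set $R'$. This set consists of $R$ and every $g$ such that, for some $(p,g)\in L$, $\mathbf{Holds}(\cdot,L)$ accepts a member of $\mathbf{Auth}(\mathbf{Perm}(p,\mathtt{issue},g),L-\{(p,g)\},R)$.
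- $\mathbf{Query}(e,L,R)$ returns true if $\mathbf{Holds}(\cdot,L)$ accepts a member of $\mathbf{Auth}(e,L,R)$, and false otherwise.

The corrected algorithm deletes no licenses. It has a fourth argument $E$, a set of closed conclusions, which is empty unless we say otherwise. If $e\in E$, then $\mathbf{Query2}(e,L,R,E)$ returns false. Otherwise it forms $R'$ from $R$ and every $g$ such that, for some $(p,g)\in L$,

$$\mathbf{Query2}(\mathbf{Perm}(p,\mathtt{issue},g),L,R,E\cup\{e\})$$

returns true. It then returns true iff **Holds2** accepts a condition for $e$ of a grant in $R'$. The procedure **Holds2** is like **Holds**, except that it rejects a **Said** condition that it meets again while evaluating that condition.

### 2.3 The Tractable Fragment

Let $\mathcal T(n,h)$ be the set of union-free queries $(e,L,R,E)$ such that

1. each grant in $R$ or $L$ has at most $n$ local variables, all of them principal variables; and
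2. for each call to **Holds2** made by an execution of **Query2**, every call tree has height at most $h$, counted in edges.

This is the fragment $\mathcal L_0\cap\mathcal L_1\cap\mathcal L_2^n\cap\mathcal L_3^h$ of Halpern and Weissman, who show that every execution of **Query2** on it terminates. Throughout, $n$ and $h$ are fixed, $P$ is the number of primitive principals, and $N$ is the length of the input, including a list of these principals.

**Query** may fail to terminate on $\mathcal T(n,h)$. We therefore define $\mathcal T^*(n,h)$ by replacing (2) with a stronger requirement: for each closed instance $d$ of the antecedent of a grant in $R$ or $L$, every call tree of $\mathbf{Holds}(d,L)$ has height at most $h$. This class is contained in $\mathcal T(n,h)$ and is closed under deleting licenses. Both algorithms terminate on it.

It is convenient to describe the answers without reference to executions. A *derivation* of a closed condition from $L$ is a finite tree with that condition at the root. Its leaves are labeled $\mathbf{true}$, and the children of a conjunction are its conjuncts. A node $\mathbf{Said}(p,e)$ has one child, which is a condition of $g$ for $e$ for some $(p,g)\in L$. A grant $g$ *yields $e$ from $L$* if some condition of $g$ for $e$ has a derivation from $L$.

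A *chain* consists of $k\ge0$ distinct licenses $\ell_i=(p_i,g_i)\in L$, for $1\le i\le k$, and a grant $g_{k+1}\in R$. Its *goals* are $e_0=e$ and $e_i=\mathbf{Perm}(p_i,\mathtt{issue},g_i)$ for $1\le i\le k$.

**Proposition 2.1.**

*(a) On $\mathcal T(n,h)$, **Query2** returns true iff there is a chain, with no goal in $E$, in which each $g_i$ yields $e_{i-1}$ from $L$. This remains true if only derivations of height at most $h$ are allowed.*

*(b) On $\mathcal T^*(n,h)$, **Query** returns true iff there is a chain in which each $g_i$ yields $e_{i-1}$ from $L-\{\ell_1,\ldots,\ell_{i-2}\}$.*

Example 3.3 of Halpern and Weissman suggests a slightly different reading of **Auth**, in which **Holds** is also given the reduced set of licenses. This replaces $\ell_{i-2}$ by $\ell_{i-1}$ in part (b). Our results hold under either reading, with the same proofs.

## 3 The Uncorrected Algorithm

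### 3.1 An Analysis of Query

According to Proposition 2.1, a license that serves as a link in a chain cannot serve as evidence farther up that chain. The following example shows that this forces **Query** to make choices.

**Example 3.1.** Alice issues $e=\mathbf{Smart}(\mathit{Alice})$. Bob says that Alice may issue any grant, and Carol says that Bob may issue any grant. The only trusted grant says that Carol may issue any grant, provided that Bob says that Alice may issue $e$. Is Alice smart?

**Query2** says that she is. **Query** does not, because the only chain passes through Bob, whose license has been deleted by the time the proviso is tested.

Now suppose that Dan also says that Alice may issue any grant, and Carol says that Dan may issue any grant. The chain through Dan leaves Bob's license in place, so **Query** returns true. Thus, whether Carol has authority depends on the route by which the algorithm reaches her. ∎

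A sequence of such choices can record a truth assignment, which later conditions can inspect.

**Theorem 3.2.** *For all $n\ge0$ and $h\ge1$, deciding whether **Query** returns true on a query in $\mathcal T^*(n,h)$ is NP-complete. Deciding whether **Query** and **Query2** give different answers on such a query is coNP-complete.*

The parameters cannot be lowered. If $h=0$, then no antecedent containing a **Said** condition can hold, and the two algorithms agree.

### 3.2 Expressive Power

Suppose that an organization has licenses written for **Query** and wants to adopt **Query2** without changing any decision. It can rewrite its licenses, but it does not know which credentials its users will present.

To model this, define a *policy* to be a triple $(e,L,R)$ together with a list $c_1,\ldots,c_m$ of further licenses, called *credentials*. Its length includes the credentials. Each $z\in\{0,1\}^m$ determines the query

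$$(e,\ L\cup\{c_i\mid z_i=1\},\ R,\ \emptyset).$$

So the policy *computes* a Boolean function of $z$ under each algorithm. It is an *$(n,h)$-policy* if all these queries are in $\mathcal T(n,h)$. It is *strict* if they are all in $\mathcal T^*(n,h)$.

A *nondeterministic circuit* for $f$ is a Boolean circuit $C$ such that $f(z)=1$ iff $C(z,w)=1$ for some $w$. A *monotone network* for $f$ is a directed graph with a source and a sink, whose edges are labeled by variables $z_i$ or by 1, such that $f(z)=1$ iff some path from source to sink has only true labels. Circuits have fan-in two, and sizes are taken to be at least $m$.

**Theorem 3.3.** *Let $n\ge0$ and $h\ge1$.*

*(a) Every monotone function with a nondeterministic circuit of size $s$ is computed under **Query** by a strict $(0,1)$-policy of length $O(s)$. Conversely, the function computed under **Query** by a strict $(n,h)$-policy is monotone and has a nondeterministic circuit of size $N^{O(1)}$.*

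*(b) Every function with a monotone network of size $s$ is computed under **Query2** by a strict $(0,1)$-policy of length $O(s)$. Conversely, the function computed under **Query2** by an $(n,h)$-policy has a monotone network of size $N^{O(1)}$.*

In the terminology of Grigni and Sipser [1992], the correction takes the fragment from nonuniform monotone NP to nonuniform monotone NL. These classes are known to differ. A lower bound of Cavalar, Kumar, and Rossman [2022] gives the following quantitative form.

**Corollary 3.4.** *There are strict $(0,1)$-policies, of arbitrarily large length $N$, whose functions under **Query** have the following property. For all fixed $n$ and $h$, every $(n,h)$-policy that computes the same function under **Query2** has length at least $2^{N^{1/2-o(1)}}$.*

The new policy may use new principals and may replace each credential by a license of its choosing. The proof gives the same bound for negation-free Datalog programs that have a fixed number of variables per rule and receive the credentials as facts.

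## 4 The Corrected Algorithm

We now turn to the degree of the polynomial. Halpern and Weissman state a bound of $O(N^{h+2})$, treating $P$ as a constant. With $P$ as a parameter, the estimates in their appendix give $O(N^{h+3}P^{n(h+1)})$.

The large power of $P$ arises because their algorithm tries every value of every local variable at every level. Near the leaves this is unnecessary, since matching tells us which values work. As a result, the two highest powers need not be multiplied together. Running times are for a RAM with words of $O(\log N)$ bits.

**Theorem 4.1.** *For $n\ge0$ and $h\ge1$, the answer of **Query2** on $\mathcal T(n,h)$ can be computed in time*

$$O\big(N^{h+2}+N^hP^{n(h-1)}\big).$$

*In particular, it can be computed in time $O(N^\kappa)$, where $\kappa=\max\{h+2,\ h+n(h-1)\}$.*

Could further sharing of intermediate results lower the degree again? A natural model for such methods is the *monotone circuit*, which has only AND and OR gates. It may spend unlimited effort analyzing the policy in advance, but must then reach its decision by positive inferences from the credentials.

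**Theorem 4.2.** *Let $n\ge0$, and consider the functions computed under **Query2**.*

*(a) If $h\ge1$, the function of every $(n,h)$-policy has a monotone circuit of size $O(N^\kappa)$.*

*(b) If $h\ge2$ and $\varepsilon>0$, there are strict $(n,h)$-policies, of arbitrarily large length $N$, whose functions require monotone circuits of size $\Omega(N^{h+n(h-1)-\varepsilon})$. If $n=0$, these policies use only $h+2$ principals.*

Thus $\kappa$ is the exact exponent for monotone circuits whenever $n(h-1)\ge2$. This includes all $n\ge1$ and $h\ge3$. In the remaining cases with $h\ge2$, the two exponents differ by at most 2.

For unrestricted algorithms we prove only a reduction. In the *$k$-orthogonal vectors* problem, we are given $k$ sets of $M$ vectors in $\{0,1\}^D$. We must decide whether one vector can be chosen from each set so that their coordinatewise product is zero.

**Proposition 4.3.** *Let $n\ge0$, $h\ge1$, and $0<\varepsilon\le1$. If the answer of **Query2** on $\mathcal T^*(n,h)$ can be computed in time $O(N^{\kappa-\varepsilon})$, then $\kappa$-orthogonal vectors can be solved in time $M^{\kappa-\varepsilon}D^{O(1)}$.*

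The customary evidence that orthogonal vectors is hard comes from the Strong Exponential Time Hypothesis [Williams 2005]. That hypothesis has recently been reported false (see [arXiv:2612.27091, Section 1.3]), so we do not present Proposition 4.3 as a lower bound.

## 5 Concluding Remarks

Halpern and Weissman stopped deleting licenses because deletion gave unintuitive answers. Our results show that, unless P = NP, this change is also necessary for their tractability theorem. It cannot in general be undone by a short rewriting of the licenses within the fragment.

The closest earlier hardness result is their Theorem 5.2, which gives NP-hardness when one of the restrictions defining the fragment is dropped. Theorem 3.2 keeps all the restrictions. Its reduction adapts the one of Gabow, Maheshwari, and Osterweil [1976] for paths that avoid forbidden pairs. Hardness results for compliance checking in another system, PolicyMaker, go back to Blaze, Feigenbaum, and Strauss [1998]. Zhao et al. [2024] prove circuit lower bounds for Datalog over semirings in terms of arity and width.

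Our circuit lower bounds are reductions to known ones. Theorem 4.2(b) uses the clique bound of Alon and Boppana [1987]. Its passage from cliques to vectors follows Abboud et al. [2018] and Choudhury et al. [2026], the latter of whom use such a passage to prove monotone lower bounds for orthogonal vectors. What we add is an encoding in XrML that loses nothing in the exponent when $n(h-1)\ge2$, and the algorithm that meets it. That algorithm represents sets of assignments by equality constraints, as in constraint databases [Kanellakis et al. 1995].

Three gaps remain. We do not know the exponent for unrestricted algorithms, or the monotone exponent when $n(h-1)\le1$. We also do not know where the cost of rewriting lies between the bound of Corollary 3.4 and the trivial upper bound $2^{O(N)}$.

## Appendix A. Proofs

### Proposition 2.1 (chains)

*Proof.* For part (a), suppose that an execution returns true. Then $e\notin E$, and **Holds2** accepted a condition for $e$ of some $g_1\in R'$. The accepting calls contain a derivation, which has height at most $h$ because it is part of a call tree. If $g_1\notin R$, there is a license $\ell_1=(p_1,g_1)$ for which $\mathbf{Query2}(e_1,L,R,E\cup\{e\})$ returned true, and we repeat the argument. The fourth argument accumulates the goals. So the goals are distinct and lie outside $E$, and we obtain the required chain.

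Conversely, take a shortest chain with the stated property, allowing derivations of any height. The goals $e_1,\ldots,e_k$ are distinct because the licenses are. They differ from $e_0$, since if $e_j=e_0$ we could drop $\ell_1,\ldots,\ell_j$.

A smallest derivation of a condition repeats no **Said** condition along a branch. Hence a terminating top-level call of **Holds2** accepts every derivable condition. Every execution terminates and makes the calls

$$\mathbf{Query2}(e_i,L,R,E\cup\{e_0,\ldots,e_{i-1}\}),\qquad 0\le i\le k.$$

By downward induction on $i$, each returns true.

For part (b), all calls to **Holds** terminate, and they accept exactly the derivable conditions. We claim that $d\in\mathbf{Auth}(e,L,R)$ iff there is a chain such that $d$ is a condition of $g_1$ for $e$, and $g_i$ yields $e_{i-1}$ from $L-\{\ell_1,\ldots,\ell_{i-2}\}$ for all $i\ge2$.

Indeed, $g_1\in R'$ iff either $g_1\in R$, or there is $\ell_1=(p_1,g_1)\in L$ such that a member of $\mathbf{Auth}(e_1,L-\{\ell_1\},R)$ is derivable from $L$. The claim follows by induction on the number of licenses. Finally, **Query** tests whether some such $d$ is derivable from $L$, which is the requirement for $i=1$. ∎

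### Theorems 3.2 and 3.3 (hardness and expressive power)

Both theorems rest on the following construction.

**Lemma A.1.** *Let $\psi(y,z)$ be a CNF formula with nonempty clauses in which $z_1,\ldots,z_m$ occur only positively. We can construct in polynomial time a strict $(0,1)$-policy of length $O(|\psi|+m)$ that computes $\exists y\,\psi(y,z)$ under **Query**. If $m=0$, then **Query2** returns true on this policy.*

*Proof.* Let $\psi$ have $r$ clauses, and let $y_1,\ldots,y_t$ be its other variables. We use principals $q_0,\ldots,q_{t+r}$, and a principal $p_\lambda$ for each literal $\lambda$ of the form $y_i$, $\neg y_i$, or $z_i$. Let

$$e=\mathbf{Pr}(q_0),\qquad R=\{\forall x\,\mathbf{Perm}(q_{t+r},\mathtt{issue},x)\}.$$

The credentials are $c_i=(p_{z_i},e)$. Define the conditions

$$d_{z_i}=\mathbf{Said}(p_{z_i},e),\qquad d_\lambda=\mathbf{Said}(p_\lambda,\mathbf{Perm}(q_{i-1},\mathtt{issue},e))\quad\text{for }\lambda\in\{y_i,\neg y_i\}.$$

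The set $L$ consists of $(q_0,e)$ and the following licenses.

- For each $i\le t$ and $\lambda\in\{y_i,\neg y_i\}$, it contains
$$a_\lambda=(p_\lambda,\forall x\,\mathbf{Perm}(q_{i-1},\mathtt{issue},x)),\qquad b_\lambda=(q_i,\forall x\,\mathbf{Perm}(p_\lambda,\mathtt{issue},x)).$$
- For each $j\le r$ and each literal $\lambda$ of clause $j$, it contains
$$(q_{t+j},\ \forall x(d_\lambda\to\mathbf{Perm}(q_{t+j-1},\mathtt{issue},x))).$$

No grant has a local variable. Each $p_\lambda$ issues at most one grant, which is unconditional. So this is a strict $(0,1)$-policy, and it has the stated length.

Consider the chains in which each $e_{i-1}$ is an instance of the conclusion of $g_i$. No grant authorizes $p_{z_i}$, so no credential lies on such a chain. Following the issuers, we see that these chains are exactly those that begin

$$(q_0,e),\ a_{\lambda_1},\ b_{\lambda_1},\ \ldots,\ a_{\lambda_t},\ b_{\lambda_t},\qquad\lambda_i\in\{y_i,\neg y_i\},$$

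continue with one license for each clause in order, and end with the grant in $R$. Associate with the chain the assignment that makes $\lambda_1,\ldots,\lambda_t$ false.

The license $a_{\lambda_i}$ has position $2i\le2t$, and the clause licenses have positions at least $2t+2$. So, when the condition of a clause license is tested, every $a_{\lambda_i}$ has been deleted. The other licenses $a_\lambda$ and the issued credentials remain. At that point, $d_\lambda$ is derivable iff $\lambda$ is true.

By Proposition 2.1(b), **Query** returns true iff some assignment to $y$ makes a literal of every clause true. If $m=0$, then every condition used is derivable from $L$, so **Query2** returns true. ∎

*Proof of Theorem 3.2.* For membership in NP, guess a chain and check it using **Holds**. A grant has at most $P^n$ conditions for a given conclusion. The call trees have height at most $h$ and branching at most $NP^n$, and each substitution multiplies the length of an expression by at most $N$. So the check takes polynomial time.

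By Proposition 2.1, if **Query** returns true, then so does **Query2**. Thus they disagree iff **Query2** returns true and **Query** does not. This is a coNP condition, since the answer of **Query2** is computable in polynomial time.

Lemma A.1 with $m=0$ reduces satisfiability to the first problem and unsatisfiability to the second. ∎

*Proof of Theorem 3.3.* For part (a), let $f$ be monotone with a nondeterministic circuit of size $s$. Introducing a variable for each gate gives a CNF formula $\varphi(y_1,\ldots,y_t)$ of length $O(s)$ such that $f(y_1,\ldots,y_m)=1$ iff $\exists y_{m+1}\ldots y_t\,\varphi$. By monotonicity,

$$f(z)=1\quad\text{iff}\quad\exists y\Big(\varphi(y)\land\bigwedge_{i\le m}(\neg y_i\lor z_i)\Big).$$

Now apply Lemma A.1.

Conversely, a chain satisfying Proposition 2.1(b) still does so when licenses are added, so the function of a strict policy is monotone. The NP procedure above gives the circuit.

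For part (b), suppose that we are given a network. Use a principal $p_u$ for each node $u$ and a principal $p_{z_i}$ for each variable. Let $e=\mathbf{Pr}(p_{\mathrm{sink}})$, $c_i=(p_{z_i},e)$, and $R=\{\forall x\,\mathbf{Perm}(p_{\mathrm{source}},\mathtt{issue},x)\}$. The set $L$ contains $(p_{\mathrm{sink}},e)$ and, for each edge from $u$ to $v$, the license

$$(p_u,\ \forall x(d\to\mathbf{Perm}(p_v,\mathtt{issue},x))).$$

Here $d$ is $\mathbf{Said}(p_{z_i},e)$ if the label is $z_i$, and $\mathbf{true}$ if it is 1. A chain satisfying Proposition 2.1(a), read backward, is a walk from source to sink with true labels. Every simple path of this kind gives such a chain.

Conversely, suppose that we are given an $(n,h)$-policy. For a grant $g$ and a goal $e'$, let $F(g,e')$ say that $g$ yields $e'$ by a derivation of height at most $h$. Unfolding the definition expresses $F(g,e')$ as a monotone formula in $z$ of depth $O(h)$ and fan-in at most $NP^n$. This formula has polynomial size, and so has a series-parallel directed network of polynomial size.

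Take a source, a sink, and a node for each grant of the policy. Join the source to each grant in $R$ by an edge labeled 1. Join each $g$ to the sink by a network for $F(g,e)$. For each grant $g$ and each license or credential $(p,g')$, join $g$ to $g'$ by a network for

$$(p,g')\text{ is issued}\ \land\ F(g,\mathbf{Perm}(p,\mathtt{issue},g')).$$

By Proposition 2.1(a), the resulting network computes the function of the policy. ∎

### Corollary 3.4 (the cost of rewriting)

We use the following theorem of Cavalar, Kumar, and Rossman [2022], which concerns a function introduced by Harnik and Raz. For primes $m$, there are parameters $c\le k=O(\sqrt m)$ such that

$$f_m(z)=\bigvee_\pi\ \bigwedge_{i=1}^k z_{\pi(i)}$$

requires monotone circuits of size $2^{m^{1/2-o(1)}}$. The variables are indexed by $\mathbb F_m$, and $\pi$ ranges over the polynomials of degree less than $c$ that take at least $k/2$ distinct values on $1,\ldots,k$.

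*Proof.* A nondeterministic circuit can guess $\pi$, evaluate it at $1,\ldots,k$, and count the distinct values, using $(ck+k^2)(\log m)^{O(1)}$ gates. It can then check all the bits $z_{\pi(i)}$ with $m(\log m)^{O(1)}$ gates. To do so, it passes the values $\pi(i)$ and the pairs $(j,z_j)$ through a sorting network and scans the result. By Theorem 3.3(a), $f_m$ is computed under **Query** by a strict $(0,1)$-policy of length $N=m^{1+o(1)}$.

Suppose that an $(n,h)$-policy of length $N'$ computes $f_m$ under **Query2**. We may assume that $h\ge1$. Theorem 3.3(b) gives a monotone network of size $N'^{O(1)}$. Computing reachability one round at a time turns this into a monotone circuit of size $N'^{O(1)}$. Hence $N'\ge2^{N^{1/2-o(1)}}$.

For a negation-free Datalog program with a fixed number of variables per rule, grounding the rules and unrolling forward chaining likewise gives a monotone circuit of polynomial size. ∎

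### Theorems 4.1 and 4.2(a) (the upper bounds)

The main step is to treat a single goal.

**Lemma A.2.** *Let $h\ge1$. Suppose that we are given a query in $\mathcal T(n,h)$ and a closed conclusion $e'$ of length $O(N)$. In time $O(N^{h+1}+N^{h-1}P^{n(h-1)})$, we can find all grants in $R$ or $L$ that yield $e'$ from $L$ by a derivation of height at most $h$.*

*Proof.* We build the call trees without choosing values for the local variables, and then evaluate them.

*Constraints.* A *parameter* is a symbol that stands for an unknown primitive principal. A *constraint* is either false or a conjunction of equations among parameters and primitive principals. We store a satisfiable constraint in *solved form*, mapping each parameter to the principal it must equal or, if there is none, to the first parameter it must equal. At most $nh$ parameters will occur on any branch. So conjoining constraints and projecting out parameters take constant time.

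*Matching.* To match a license $(q,g)$ against $\mathbf{Said}(p,e'')$, which may contain parameters, traverse $e_g$ and $e''$ together. Variables quantified within nested grants are treated as ordinary symbols.

- The first occurrence of a variable of $g$ is bound to the corresponding subexpression of $e''$. The match fails if that subexpression mentions a variable quantified outside it.
- Each later occurrence requires that the corresponding subexpression equal the first one.
- All other symbols must agree, and so must $q$ and $p$. The exception is that a primitive principal opposite a parameter contributes an equation.

Parameters occur only as leaves, so the outcome is a binding $\theta$ and a constraint $C$. An assignment $\alpha$ of principals to parameters satisfies $C$ iff $q=p\alpha$ and $e''\alpha$ is a closed instance of $e_g$. In that case, $\theta\alpha$ is the unique matching substitution on the variables of $e_g$.

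*The forest.* For each grant whose conclusion matches $e'$, create a root labeled by its instantiated antecedent, with new parameters for its local variables. Expand the nodes of depth less than $h$ as follows.

- The children of a conjunction are its conjuncts.
- A **Said** node has a child for each license $(q,g)$ that matches it with a satisfiable constraint $C$. The child is labeled $d_g\theta$, with new parameters for the local variables, and the edge is labeled $C$. At depth $h-1$, only unconditional grants are tried.

Let $a_j$ be the number of nodes of depth $j$. Let $w_j$ be the total length, with multiplicity, of the grants used to create nodes of depth $j$. Every conjunction node is created from a grant, so

$$a_0\le w_0\le N,\qquad w_{j+1}\le Na_j,\qquad a_{j+1}\le w_{j+1}+w_j.$$

Hence $a_j$ and $w_j$ are $O(N^{j+1})$.

We build the forest depth first. The expressions on the current branch are stored in a dag consisting of $e'$ and one copy of each antecedent on the branch, with pointers for the bindings. This dag has $O(N)$ vertices, each of bounded outdegree. Whether a vertex mentions a variable quantified outside it can be computed in advance from the input, since the substituted expressions have no free variables.

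For each pair of vertices, we maintain the constraint under which they denote equal expressions. It is computed in constant time from their symbols and the entries for their children. Adding the antecedent of $g$ to the dag therefore takes time $O(|g|N)$. Nothing need be added at depth $h$, so the total cost is

$$O\big(N^2+N(w_0+\cdots+w_{h-1})\big)=O(N^{h+1}).$$

Given these entries, matching a license takes time linear in its length. So all matching takes time $O(N(1+a_0+\cdots+a_{h-1}))=O(N^{h+1})$.

*Evaluation.* For a node $v$ of depth $j$, consider assignments to the parameters introduced on the path to $v$. Let $S(v)$ be the set of those under which its label has a derivation of height at most $h-j$.

If $v$ is labeled $\mathbf{true}$, then $S(v)$ contains every assignment. For any other node of depth $h$, it is empty. At smaller depths, the set of a conjunction is the intersection of the sets of its children. For a **Said** node, $S(v)$ is the union, over its children $u$, of the assignments that satisfy the constraint on the edge to $u$ and extend to a member of $S(u)$. We must find the roots $v$ with $S(v)\ne\emptyset$.

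Call a node *upper* if it has depth at most $h-2$, or if it has depth $h-1$ and its parent is a conjunction. Call the other nodes *lower*. There are $O(N^{h-1})$ upper nodes, because there are at most $w_{h-2}$ of the second kind. Each has at most $\mu=n(h-1)$ parameters, because passing to a conjunct introduces none. The children of a node are all upper or all lower.

For a lower node, we represent $S(v)$ as a union of constraints, kept in a list.

- If $v$ is $\mathbf{true}$, or is a conjunction at depth $h-1$ whose conjuncts are all $\mathbf{true}$, the list consists of the trivial constraint.
- If $v$ is a **Said** node at depth $h-1$, the list consists of the constraints on its outgoing edges.
- Otherwise the list is empty.

If $h=1$, the roots are lower nodes and we are done.

For an upper node, we represent $S(v)$ by a table of at most $P^\mu$ bits. A child that is itself upper is incorporated into its parent's table in time $O(P^\mu)$.

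It remains to treat an upper node whose children are lower. Such a node is a **Said** node. We project each item in each child's list and conjoin it with the constraint on the edge to that child. This represents $S(v)$ as a list of constraints, and the total length of all such lists is $O(N^{h+1})$.

To turn a list into a table, mark its satisfiable items in an array indexed by solved forms. The array has at most $(P+\mu)^\mu=O(P^\mu)$ entries. An assignment satisfies at most $(\mu+1)^\mu$ solved forms, since each parameter must be mapped to its assigned value or to a parameter. So each bit of the table is found with a constant number of lookups.

Evaluation therefore takes time $O(N^{h+1}+N^{h-1}P^\mu)$. ∎

*Proof of Theorem 4.1.* If $e\in E$, return false. Otherwise apply Lemma A.2 to $e$, and to each goal $\mathbf{Perm}(p,\mathtt{issue},g')\notin E$ with $(p,g')\in L$. There are $O(N)$ goals, so this takes the stated time.

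Draw an edge from $g$ to $g'$ whenever $g$ is found to yield such a goal $\mathbf{Perm}(p,\mathtt{issue},g')$. By Proposition 2.1(a), the answer is true iff some grant found to yield $e$ is reachable from $R$. This can be decided in time $O(N^2)$. ∎

*Proof of Theorem 4.2(a).* Build the forests of Lemma A.2 once, with all credentials issued. Withholding a credential disables the edges created from it and changes no constraint. The evaluation can then be carried out by gates as follows.

- An item of a list is present iff the licenses on the at most two edges that produced it are issued.
- An entry of an array is an OR of items.
- A nonconstant bit of a table is an OR of array entries, an AND of bits of children, or an OR of bits of children each conjoined with the presence of a license.

The number of gates is at most proportional to the running time. In the final graph, an edge also requires that its license be issued. Reachability takes $O(N)$ rounds of $O(N^2)$ gates, which is within the bound because $h\ge1$. ∎

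### Theorem 4.2(b) and Proposition 4.3 (the lower bound and the reduction)

Let $V_0,\ldots,V_{k-1}$ be nonempty families, each of at most $M$ subsets of $[D]=\{1,\ldots,D\}$, where $D\ge2$. Say that $Z\subseteq[D]$ is *completable* if $Z\cup v_0\cup\cdots\cup v_{k-1}=[D]$ for some choice of $v_i\in V_i$.

**Lemma A.3.** *Each of the following policies has length $O(MD\log D)$ and can be constructed in that time.*

*(a) If $h\ge2$ and $k=h+n(h-1)$: a strict $(n,h)$-policy with credentials indexed by $[D]$, such that **Query2** returns true on the set $Z$ of credentials iff $Z$ is completable. If $n=0$, it uses $h+2$ principals.*

*(b) If $h\ge1$ and $k=h+2$: a strict $(0,h)$-policy without credentials, such that **Query2** returns true iff $\emptyset$ is completable.*

*Proof.* Like Halpern and Weissman, we encode tuples by nested grants. Let $0$ and $1$ be principals, and define

$$\langle\,\rangle=\mathbf{Pr}(0),\qquad\langle t_1,\ldots,t_j\rangle=\mathbf{Perm}(t_1,\mathtt{issue},\langle t_2,\ldots,t_j\rangle).$$

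For a tuple $\bar x$ of length $D$ and $v\subseteq[D]$, let $\bar x[v]$ be the result of replacing the entries indexed by $v$ with $1$. For $c\in[D]$, let $\hat c$ be a binary code for $c$ of length $\lceil\log_2D\rceil$. All variables below are principal variables, universally quantified at the front of the issued or trusted grant in which they occur.

For part (a), let $\mu=n(h-1)$. The first $h$ sets will be chosen by selecting grants, and the other $\mu$ by selecting values for local variables. We use principals $q_0,\ldots,q_{h-1}$ and, if $n>0$, principals $p_1,\ldots,p_M$. For $1\le i\le\mu$, list $V_{h-1+i}$ as $w_{i,1},\ldots,w_{i,M}$, with repetitions if necessary.

Let $\gamma(\bar x)$ be the grant $\mathbf{Said}(q_0,\langle\bar x\rangle)\to\mathbf{Pr}(1)$. Define conditions $K_j(\bar x,\bar y)$, where $\bar y$ has length $nj$, by

$$
\begin{aligned}
K_j(\bar x,\bar y)&=\mathbf{Said}(q_j,\langle\bar x,\bar y\rangle)\qquad(1\le j\le h-2),\\
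K_{h-1}(\bar x,\bar y)&=\bigwedge_{c\in[D]}\mathbf{Said}(q_{h-1},\langle\hat c,x_c,\bar y\rangle).
\end{aligned}
$$

The conclusion queried is $\mathbf{Pr}(1)$, and the policy is as follows.

1. The principal $q_0$ issues $\langle\bar x\rangle$, and issues $\gamma(\bar0[v])$ for each $v\in V_0$.
2. For each $v\in V_1$, the set $R$ contains $K_1(\bar x[v],\bar y)\to\mathbf{Perm}(q_0,\mathtt{issue},\gamma(\bar x))$.
3. For $1\le j\le h-2$ and $v\in V_{j+1}$, the principal $q_j$ issues $K_{j+1}(\bar x[v],\bar y\bar y')\to\langle\bar x,\bar y\rangle$, where $\bar y'$ consists of $n$ new variables.
4. For each $c$, the principal $q_{h-1}$ issues $\langle\hat c,1,\bar y\rangle$. Whenever $c\in w_{i,a}$, it also issues $\langle\hat c,x,\bar y\rangle$ with $y_i$ replaced by $p_a$.
5. Credential $c$ is the grant $\langle\hat c,x,\bar y\rangle$, issued by $q_{h-1}$.

Each grant has at most $n$ local variables. Call trees for instances of $K_j$ have height at most $h-j+1$, and those for the antecedents of the grants $\gamma$ have height 1. So this is a strict $(n,h)$-policy. The bounds on length and time follow by counting the grants in each item.

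Only the grants $\gamma(\bar0[v_0])$ conclude $\mathbf{Pr}(1)$. Only grants in $R$ can authorize them, because the resource in a tuple is an unconditional grant and $\gamma$ is not. The antecedent of $\gamma(\bar0[v_0])$ holds by item 1. By items 2 and 3, **Query2** therefore returns true iff

$$K_{h-1}(\bar0[v_0\cup\cdots\cup v_{h-1}],\ \bar b)$$

is derivable for some $v_j\in V_j$ and some tuple $\bar b$ of $\mu$ principals.

By items 4 and 5, conjunct $c$ is derivable iff $c\in Z\cup v_0\cup\cdots\cup v_{h-1}$, or $b_i=p_a$ and $c\in w_{i,a}$ for some $i$ and $a$. An entry $b_i$ outside $\{p_1,\ldots,p_M\}$ can be replaced by $p_1$ without falsifying any conjunct. Thus the answer is true iff $Z$ is completable.

For part (b), omit the variables $\bar y$ and $\bar y'$, and let $K_j(\bar x)=\mathbf{Said}(q_j,\langle\bar x\rangle)$ for all $1\le j\le h$. Keep items 1 and 2, and use item 3 for $1\le j\le h-1$. In place of items 4 and 5, let $q_h$ issue $\langle\bar x[\,[D]-v\,]\rangle$ for each $v\in V_{h+1}$.

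Call trees for $K_j$ again have height at most $h-j+1$. The tuple that reaches $q_h$ is $\bar0[v_0\cup\cdots\cup v_h]$. It matches the grant for $v$ iff $v_0\cup\cdots\cup v_h\cup v=[D]$. ∎

We now use the theorem of Alon and Boppana [1987] that, for fixed $s\ge3$, monotone circuits deciding whether a graph on $t$ vertices has a clique of size $s$ have size $\Omega((t/\log t)^s)$.

*Proof of Theorem 4.2(b).* Let $k=h+n(h-1)$, and fix an integer $b\ge2$. Identify $[D]$ with the set of tuples $(i,j,u,u')$ such that $0\le i\le j<k$, $u,u'\in[t]$, and $(i,u)\ne(j,u')$. Thus $D=O(t^2)$.

The family $V_l$ has a set for each $B\subseteq[t]$ of size $b$. This set contains $(i,j,u,u')$ iff either $l=i$ and $u\notin B$, or $l=j$ and $u'\notin B$. A choice $B_0,\ldots,B_{k-1}$ therefore leaves uncovered exactly the tuples with $u\in B_i$ and $u'\in B_j$.

For a graph $G$ on $[t]$, let $Z_G$ consist of the tuples in which $u\ne u'$ and $\{u,u'\}$ is an edge. A choice completes $Z_G$ iff the sets $B_i$ are pairwise disjoint and their union is a clique. So $Z_G$ is completable iff $G$ has a clique of size $kb$.

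Apply Lemma A.3(a), with $M\le t^b$. The resulting policy has length $N=O(t^{b+3})$. Each bit of $Z_G$ is an edge variable of $G$ or the constant 0. Hence a monotone circuit for the policy gives one, no larger, for cliques of size $kb$. Its size is therefore

$$\Omega(t^{kb-1})=\Omega\big(N^{(kb-1)/(b+3)}\big).$$

The exponent exceeds $k-\varepsilon$ if $b$ is large enough. ∎

*Proof of Proposition 4.3.* Replace each vector by the set of coordinates at which it is zero. A choice of vectors has product zero iff the corresponding sets cover $[D]$. If $\kappa=h+2$, apply Lemma A.3(b). Otherwise $h\ge2$ and $\kappa=h+n(h-1)$, and we apply Lemma A.3(a) with $Z=\emptyset$. In either case we obtain one query in $\mathcal T^*(n,h)$ of length $O(MD\log D)$, and answering it takes time $M^{\kappa-\varepsilon}D^{O(1)}$. ∎

## References

Abboud, A., Bringmann, K., Dell, H., and Nederlof, J. 2018. More consequences of falsifying SETH and the orthogonal vectors conjecture. In *Proc. 50th STOC*. arXiv:1805.08554.

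Alon, N. and Boppana, R. B. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica 7*, 1–22.

arXiv:2612.27091. 2026. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. Preprint.

Blaze, M., Feigenbaum, J., and Strauss, M. 1998. Compliance checking in the PolicyMaker trust management system. In *Proc. Financial Cryptography*.

Cavalar, B. P., Kumar, M., and Rossman, B. 2022. Monotone circuit lower bounds from robust sunflowers. *Algorithmica 84*.

Choudhury, T., Limaye, N., Sreenivasaiah, K., and Srinivasan, S. 2026. New and improved concrete lower bounds for orthogonal vectors. arXiv:2607.23799.

Gabow, H. N., Maheshwari, S. N., and Osterweil, L. J. 1976. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering SE-2*, 227–231.

Grigni, M. and Sipser, M. 1992. Monotone complexity. In *Boolean Function Complexity*. Cambridge University Press.

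Halpern, J. Y. and Weissman, V. 2008. A formal foundation for XrML. *Journal of the ACM 55*, 1. arXiv:0808.1215.

Kanellakis, P. C., Kuper, G. M., and Revesz, P. Z. 1995. Constraint query languages. *Journal of Computer and System Sciences 51*, 26–52.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science 348*, 357–365.

Zhao, H., Deep, S., Koutris, P., Roy, S., and Tannen, V. 2024. Evaluating Datalog over semirings: A grounding-based approach. arXiv:2403.12436.
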